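# Strong Consistency of Sequential Imputation for Dirichlet Process Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential imputation fits a Dirichlet process mixture in one pass: each observation is assigned to a cluster at random, and the assignment is never revised. The method underlies many particle filters, whose guarantees require the number of particles to tend to infinity. We study the opposite regime, where the number of particles is fixed and the stream is infinite. We show that a single particle almost surely reaches the global maximum of the expected log-likelihood for categorical data with an arbitrary distribution, for finitely supported data in any dimension, and for well-specified univariate mixtures such as Gaussian location and Poisson mixtures with a compact parameter set. For general multivariate data, the estimated density cannot converge to a suboptimal limit. Irrevocable decisions do have a cost: on finite univariate Gaussian or Poisson mixtures, the Hellinger error is almost surely not $O((\log n)^{-1-\varepsilon})$ for any $\varepsilon>0$. All these results extend to particle learning with any fixed number of particles.

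## 1 Introduction

Sequential imputation [12, 14] is a basic inference technique for Dirichlet process mixtures. It maintains a partition of the data seen so far and draws the cluster of each new point from its conditional distribution given that partition. Running several weighted copies gives the particle filters of [4, 9]. A single copy has been proposed as a streaming clustering algorithm [20] and as a model of human category learning [16]. Greedy variants appear in [1, 21].

We ask whether such a procedure learns the data distribution when the number of particles stays fixed. Posterior consistency does not answer the question, because a fixed population of particles degenerates to a single path and stops representing the posterior [6]. That path carries all of its early mistakes, and a cluster created at time $n$ to correct them starts with weight about $1/n$.

The closest work is that of Tsiligkaridis and Forsythe [20]. They expect the predictive density of a one-particle scheme to converge to the truth, and support this with an argument that assumes the clusters are correctly identified. We know of no proof of consistency with a fixed number of particles. Predictive recursion is known to be consistent [19], but it is a different algorithm, which stores a density on the whole parameter space and makes no assignments. Online EM [3] and stochastic majorization-minimization [15] come with guarantees of convergence to stationary points, which need not be optimal.

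Our analysis treats the algorithm as a stochastic ascent method over mixing measures. For deterministic flows of this kind, global optimality was first proved under the assumption that the flow converges [5, 23]. Wang et al. [22] obtain convergence for Gaussian mixtures by transferring a finite-dimensional gradient inequality to measures, and De Castro et al. [7] enforce optimality through a designed birth process. Balanov and Bendory [2] prove global convergence of population EM for univariate Gaussian mixtures by counting zeros. We use the device of [22] and extend the count of [2]. The additional difficulty here is that the births are dictated by the prior: there are only $O(\log n)$ of them, and each new cluster moves randomly.

Our main tool is a criterion that holds in any dimension. If the algorithm stalls below the optimum, then the gradient functions of its limit points must have a whole interval of critical values. We exclude this possibility in the cases listed in the abstract. The same mechanism gives a lower bound on the error.

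Section 2 presents the models and the algorithm. Section 3 gives the analysis for one particle, Section 4 treats related algorithms, and Section 5 concludes. Proofs are in the appendices.

## 2 Sequential Imputation for Mixture Models

Let $(k_\theta)_{\theta\in\Theta}$ be densities with respect to a measure $\mu$ on $\mathbb R^p$, indexed by a compact polytope $\Theta\subset\mathbb R^p$. For a probability measure $G$ on $\Theta$, write $G(\varphi)=\int\varphi\,dG$ and $f_G=\int k_\theta\,G(d\theta)$. The Bayes update of $G$ by an observation $x$ is $G^x(d\theta)\propto k_\theta(x)G(d\theta)$. The Dirichlet process has concentration $\alpha>0$ and base measure $H$. We consider two classes of models.

- **Multinomial Models.** The vector $x$ consists of blocks of counts, where block $j$ has a fixed total $r_j\ge1$. The set $\Theta$ is a product of simplices, $k_\theta(x)=\prod_i\theta_i^{x_i}$, and $\mu$ carries the multinomial coefficients. The measure $H$ is any product of Dirichlet distributions. When every $r_j$ equals one, this is the model for categorical features of [1, 8].

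- **Exponential Models.** Here $k_\theta(x)=\exp(\theta^\top x-\psi(\theta))$, where the log-partition function $\psi$ is finite on $\mathbb R^p$ and $\mu$ is not carried by an affine hyperplane. The set $\Theta$ is a box with nonempty interior, on which $H$ has a density bounded above and away from zero. Examples include Gaussian location mixtures with known covariance and Poisson mixtures.

After $n$ observations there are $K_n$ clusters. Cluster $c\ge1$ has size $N_c$, posterior $\Pi_c$ and weight $m_c=N_c/(n+\alpha)$. The index $0$ stands for a new cluster, with $N_0=0$, $\Pi_0=H$ and $m_0=\alpha/(n+\alpha)$. We add a time index when needed. The estimated mixing measure and the predictive density are
$$G_n=\sum_{c=0}^{K_n}m_c\Pi_c,\qquad f_n=f_{G_n}.$$

> **Algorithm 1: Sequential Imputation with One Particle**
>
> Start with no cluster. For $n=0,1,\dots$:
> 1. observe $X_{n+1}$;
> 2. draw $Z_{n+1}=c$ with probability $m_cf_{\Pi_c}(X_{n+1})/f_n(X_{n+1})$;
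> 3. if $c\ge1$, replace $(N_c,\Pi_c)$ by $(N_c+1,\Pi_c^{X_{n+1}})$; otherwise create the cluster $(1,H^{X_{n+1}})$.

A cluster is described by its size and the sum of its points. We will see that $K_n=O(\log n)$ almost surely, so the algorithm stores $O(p\log n)$ numbers.

## 3 Almost Sure Convergence with One Particle

We assume throughout that

**(A)** the $X_n$ are i.i.d. with law $P$, and $\mathbb E[e^{\lambda|X|}]<\infty$ for all $\lambda>0$.

The law $P$ need not belong to the model. Define
$$\ell(G)=\mathbb E[\log f_G(X)],\qquad \ell^\star=\sup_G\ell(G),\qquad \ell_n=\ell(G_n).$$
When $P$ has density $f_{G^\star}$ for some $G^\star$, we have $\ell^\star-\ell_n=\mathrm{KL}(f_{G^\star}\|f_n)$.

### 3.1 Convergence Analysis - General Case

The first result is stated in terms of Lindsay's gradient function [11].

**Definition 3.1 (Gradient Function and Critical Values).** *The gradient function of $G$ is $D_G(\theta)=\mathbb E[k_\theta(X)/f_G(X)]$, and we write $D_n=D_{G_n}$. A point $\theta$ is critical if the gradient of $D_G$ along the smallest face of $\Theta$ containing $\theta$ vanishes at $\theta$. In particular, vertices are critical. The value of $D_G$ at a critical point is a critical value.*

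**Proposition 3.1 (No Convergence to a Suboptimal Density).** *Under **(A)**, the following holds with probability one. The sequence $\ell_n$ has a limit $\ell_\infty$, and every $b$ with $1<b<e^{\ell^\star-\ell_\infty}$ is a critical value of $D_G$ for some weak limit point $G$ of $(G_n)$. In particular, $\ell_\infty=\ell^\star$ whenever all limit points have the same gradient function, which is the case if $f_n$ converges pointwise.*

The mechanism is as follows. Cluster $c$ receives the next point with probability $m_c\Pi_c(D_n)$. If $\Pi_c(D_n)$ stayed above some $b>1$, the size of the cluster would grow at least like $n^b$, which is impossible. On the other hand, a suboptimal fit keeps producing young clusters with $\Pi_c(D_n)>b$, and their own updates increase this quantity on average. Only a critical value lets all of them come back down.

The next two subsections remove the assumption that $f_n$ converges.

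### 3.2 Convergence Analysis - Finitely Supported Data

We first allow any dimension and either class of models, and assume that

**(B)** $P$ has finite support.

This is automatic for multinomial models. For exponential models, it covers sampling with replacement from a data set, in which case $\ell^\star$ is the value of the nonparametric maximum likelihood problem on $\Theta$.

**Proposition 3.2 (Global Convergence - Finite Support).** *Under **(A)** and **(B)**, $\ell_n\to\ell^\star$ almost surely.*

For categorical features, the kernels at the vertices of $\Theta$ are the point masses, so every $P$ belongs to the model.

**Corollary 3.1 (Universal Consistency - Categorical Data).** *In a multinomial model with all $r_j=1$, we have $\mathrm{KL}(P\|f_n)\to0$ almost surely, for every $P$, every $\alpha>0$ and all Dirichlet parameters.*

### 3.3 Convergence Analysis - Univariate Mixtures

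We now turn to data with infinite support, and assume that

**(C)** the model is exponential with $p=1$, the support of $\mu$ is infinite, and $P$ has density $f^\star=f_{G^\star}$ for some probability measure $G^\star$ on $\Theta$.

The measure $G^\star$ may be discrete or continuous, and no separation is required.

**Proposition 3.3 (Strong Consistency - Univariate Mixtures).** *Under **(A)** and **(C)**, $\mathrm{KL}(f^\star\|f_n)\to0$ almost surely.*

For the lower bound, we add that

**(D)** $G$ is determined by the distribution $f_G\mu$, and some nonempty open subinterval of $\Theta$ contains no atom of $G^\star$.

The first condition holds for Gaussian and Poisson kernels. The second holds when $G^\star$ is finitely supported or atomless.

**Proposition 3.4 (Lower Bound on the Convergence Rate).** *Let $h_n^2=\int(\sqrt{f_n}-\sqrt{f^\star})^2d\mu$. Under **(A)**, **(C)** and **(D)**, almost surely $\sum_n h_n/n=\infty$. Hence $\limsup_n(\log n)^{1+\varepsilon}h_n=\infty$ for every $\varepsilon>0$.*

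By comparison, the exact posterior for Gaussian location mixtures contracts at rate $n^{-1/2}$, up to logarithmic factors [10].

## 4 Applications to Related Algorithms

### 4.1 Particle Learning

Without resampling, a filter with $M$ particles outputs a convex combination of $M$ runs of Algorithm 1. Since $\ell$ is concave, it inherits Propositions 3.2 and 3.3.

Particle learning [4] resamples at every step. After $X_{n+1}$ is observed, each of the $M$ new particles independently chooses a parent $j$ with probability proportional to $f_n^j(X_{n+1})$. It copies that parent and performs steps 2 and 3 of Algorithm 1 with fresh randomness.

**Proposition 4.1 (Fixed Number of Particles).** *For every fixed $M$, Propositions 3.1–3.4 hold for particle learning, with $G_n$ any convex combination of the mixing measures of the particles at time $n$.*

The degeneracy described in [6] therefore does not prevent consistency in these models. However, no fixed number of particles avoids the lower bound.

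### 4.2 Greedy Allocation

Sampling in step 2 cannot be replaced by choosing the most probable cluster. Consider an exponential model with bounded data, so that $\Lambda^{-1}\le k_\theta(X)\le\Lambda$ for a constant $\Lambda$. If $\alpha<\Lambda^{-2}$, the greedy rule never opens a second cluster. All its limit points are then Dirac masses, and it fails whenever no Dirac mass maximizes $\ell$.

## 5 Conclusion

We have proved that one pass of irrevocable random assignments attains the optimal mixture likelihood for finitely supported data and for well-specified univariate mixtures, and that in the latter case the convergence is slow. For multivariate data with infinite support, our result is conditional: we exclude convergence to a wrong density, but not an endless drift among suboptimal ones. That case remains open, as does the normal–Wishart model of [20], whose parameter set is not compact.

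## References

[1] J. R. Anderson. The adaptive nature of human categorization. *Psychol. Rev.*, 1991.

[2] A. Balanov and T. Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.

[3] O. Cappé and E. Moulines. On-line expectation–maximization algorithm for latent data models. *J. Roy. Stat. Soc. B*, 2009.

[4] C. Carvalho, H. Lopes, N. Polson, and M. Taddy. Particle learning for general mixtures. *Bayesian Anal.*, 2010.

[5] L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

[6] N. Chopin, A. Iacobucci, J.-M. Marin, K. Mengersen, C. Robert, R. Ryder, and C. Schäfer. On particle learning. arXiv:1006.0554, 2010.

[7] Y. De Castro, S. Gadat, and C. Marteau. Fast Spawn&Prune: Global convergence of stochastic conic particle gradient descent via birth/death process. arXiv:2605.19784, 2026.

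[8] D. Dunson and C. Xing. Nonparametric Bayes modeling of multivariate categorical data. *J. Amer. Statist. Assoc.*, 2009.

[9] P. Fearnhead. Particle filters for mixture models with an unknown number of components. *Stat. Comput.*, 2004.

[10] S. Ghosal and A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 2001.

[11] B. Lindsay. The geometry of mixture likelihoods: A general theory. *Ann. Statist.*, 1983.

[12] J. S. Liu. Nonparametric hierarchical Bayes via sequential imputations. *Ann. Statist.*, 1996.

[13] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.

[14] S. MacEachern, M. Clyde, and J. S. Liu. Sequential importance sampling for nonparametric Bayes models: The next generation. *Canad. J. Statist.*, 1999.

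[15] J. Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. *NIPS*, 2013.

[16] A. Sanborn, T. Griffiths, and D. Navarro. Rational approximations to rational models: Alternative algorithms for category learning. *Psychol. Rev.*, 2010.

[17] A. N. Shiryaev. *Probability*, 2nd edition. Springer, 1996.

[18] V. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.*, 2015.

[19] S. Tokdar, R. Martin, and J. Ghosh. Consistency of a recursive estimate of mixing distributions. *Ann. Statist.*, 2009.

[20] T. Tsiligkaridis and K. Forsythe. Adaptive low-complexity sequential inference for Dirichlet process mixture models. *NIPS*, 2015.

[21] L. Wang and D. Dunson. Fast Bayesian inference in Dirichlet process mixture models. *J. Comput. Graph. Statist.*, 2011.

[22] X. Wang, Z. Jiang, Z. Li, M. Liu, Y. Wang, and J. Yang. Convergence and global optimality of Wasserstein–Fisher–Rao descent for Gaussian mixtures. arXiv:2611.14428, 2026.

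[23] Y. Yan, K. Wang, and P. Rigollet. Learning Gaussian mixtures using the Wasserstein–Fisher–Rao gradient flow. *Ann. Statist.*, 2024.

## A Mathematical Background

We use the theorems of Sard and Carathéodory, the convergence of $L^2$-bounded martingales, Doob's maximal inequality, and Lévy's conditional Borel–Cantelli lemma. Three further classical results are needed. The first follows from the local inequality of [13] by a finite covering.

**Lemma A.1 (Łojasiewicz Inequality).** *Let $F$ be real analytic near a compact subset $K$ of an analytic Riemannian manifold, and let $\lambda\in\mathbb R$. There exist $\rho\in[1,2)$ and $C,\eta>0$ such that $|F-\lambda|^\rho\le C|\nabla F|^2$ on $K\cap\{|F-\lambda|\le\eta\}$.*

**Theorem A.1 (Kabanov–Liptser–Shiryaev; see [17, Ch. VII, §6]).** *Let $\mathbb P$ have positive density $z_n$ with respect to $\mathbb Q$ on each $\sigma$-field $\mathcal G_n$ of a filtration. If $\sum_n\mathbb E_{\mathbb Q}[(1-\sqrt{z_{n+1}/z_n})^2\mid\mathcal G_n]<\infty$ holds $\mathbb P$-almost surely, then $\mathbb P\ll\mathbb Q$ on $\mathcal G_\infty$.*

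**Lemma A.2 (Descartes' Rule for Laplace Transforms).** *Let $\sigma$ be a signed measure on $\mathbb R$ such that $L_\sigma(y)=\int e^{yx}\sigma(dx)$ converges absolutely for all $y$. Let $R$ be a real polynomial of degree $s$ with only real roots. If the measure $R\sigma$ is nonzero and of constant sign, then $L_\sigma$ has at most $s$ real zeros, counted with multiplicity.*

*Proof.* The function $R(d/dy)L_\sigma=L_{R\sigma}$ has no zero. By Rolle's theorem, each factor $d/dy-r=e^{ry}(d/dy)e^{-ry}$ lowers the number of zeros by at most one. ∎

## B Auxiliary Lemmas

Let $\mathcal F_n$ be the history up to time $n$, and let $W$ be the 1-Wasserstein distance on $\Theta$. Put $\|\varphi\|=\sup_\Theta(|\varphi|+|\nabla\varphi|+|\nabla^2\varphi|)$. The letters $C$ and $\kappa$ denote positive constants, which may change from line to line and depend only on the model and on $P$, unless indicated otherwise. In almost sure asymptotic statements, the constant in $O(\cdot)$ may depend on the sample path.

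### B.1 Deterministic Estimates

In an exponential model, we call every time $n\ge1$ *regular*. In a multinomial model, $n$ is regular if each $x\in\operatorname{supp}P$ has appeared at least $nP(x)/2$ times. Almost surely, all large times are regular.

**Lemma B.1 (Envelope).** *There is a function $\Lambda\ge1$ with finite $P$-moments of all orders such that $\|k_\cdot(x)\|\le\Lambda(x)$ and, for every regular $n$, $f_t\ge1/\Lambda$ on $\operatorname{supp}P$ for all $t\in[n,2n]$. In a multinomial model $\Lambda$ is constant. In an exponential model $k_\theta\ge1/\Lambda$.*

*Proof.* In an exponential model, take $\Lambda(x)=Ce^{C|x|}$. In a multinomial model, let $r=\sum_jr_j$ and let $N_{c,x}$ count the copies of $x$ in cluster $c$. The formula for Dirichlet moments gives $f_{\Pi_c}(x)\ge\kappa(N_{c,x}/N_c)^r$. By Jensen's inequality, $f_t(x)\ge\kappa(\sum_cN_{c,x}/t)^r\ge\kappa(P(x)/4)^r$. ∎

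Call $G$ *admissible* if $f_G\ge1/(2\Lambda)$ on $\operatorname{supp}P$. The admissible measures form a compact set for $W$.

**Lemma B.2 (Smoothness of the Objective).** *Let $G,G'$ be admissible and $W=W(G,G')$. Then $\|D_G\|\le C$ and $|\ell(G')-\ell(G)|+\|D_{G'}-D_G\|\le CW$. Moreover,*
$$\ell(G')-\ell(G)=(G'-G)(D_G)+O(W^2),\qquad D_{G'}(\theta)-D_G(\theta)=-(G'-G)(\Gamma_{G,\theta})+O(W^2),$$
*uniformly in $\theta$, where $\|\Gamma_{G,\theta}\|\le C$. Finally, $\max_\Theta D_G\ge e^{\ell^\star-\ell(G)}$.*

*Proof.* We have $|f_{G'}-f_G|\le\Lambda W$. Expand $\log f$ and $1/f$, set $\Gamma_{G,\theta}(\theta')=\mathbb E[k_\theta k_{\theta'}/f_G^2]$, and use the moments of $\Lambda$. For the last claim, Jensen's inequality gives $\ell(G'')-\ell(G)\le\log G''(D_G)$ for every $G''$. ∎

To treat both classes of models together, we parameterize $\Theta$ by a compact set $U$ through a map $u\mapsto\theta(u)$.

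- In a multinomial model, $U$ is a product of unit spheres and $\theta(u)_i=u_i^2$.
- In an exponential model, $U$ is the disjoint union of all closed faces of $\Theta$, including $\Theta$ itself. Each face lies in its own affine hull, and $\theta(\cdot)$ is the inclusion.

Write $\nabla_U\varphi(u)$ for the Riemannian gradient of $\varphi\circ\theta$. In both cases, $\nabla_UD_G(u)=0$ implies that $\theta(u)$ is critical.

**Lemma B.3 (Geometry of a Cluster Posterior).** *Let $\Pi$ be the posterior of any $N\ge1$ observations. There is $u\in U$ such that $\Pi(|\theta-\theta(u)|^4)\le C/N^2$ and, for every $C^2$ function $\varphi$,*
$$|\nabla_U\varphi(u)|^2\le CN\operatorname{Var}_\Pi(\varphi)+C\|\varphi\|^2/N.\tag{1}$$
*Furthermore, $N\operatorname{Var}_\Pi(\varphi)\le C\operatorname{Lip}(\varphi)^2$ for Lipschitz $\varphi$, and $W(\Pi^x,\Pi)\le C\Lambda(x)^2/N$.*

*Proof.* The upper bound on the variance follows from the fourth moment. Let $v=\nabla\varphi(\theta(u))$. By Taylor's formula, the fourth moment also gives $\operatorname{Var}(v^\top\theta)\le2\operatorname{Var}(\varphi)+C\|\varphi\|^2/N^2$. Since (1) is trivial for bounded $N$, it suffices for (1) to prove $|\nabla_U\varphi(u)|^2\le CN\operatorname{Var}(v^\top\theta)$ for large $N$.

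**Multinomial models.** The blocks are independent with laws $\mathrm{Dir}(a^j)$, whose parameter sums satisfy $r_jN\le|a^j|\le CN$. Choose $u$ so that $\theta(u)$ is the posterior mean. The Beta marginals have fourth central moments at most $C/N^2$. Let $\sigma_j^2$ be the variance of the entries of $v$ in block $j$ under the corresponding block of $\theta(u)$. Then
$$\operatorname{Var}(v^\top\theta)=\sum_j\frac{\sigma_j^2}{|a^j|+1},\qquad|\nabla_U\varphi(u)|^2=4\sum_j\sigma_j^2,$$
which proves (1). Next, $\mathrm{Dir}(a^j+x^j)$ is the law of $(1-V)\theta^j+V\zeta$, where $\theta^j\sim\mathrm{Dir}(a^j)$, $V\sim\mathrm{Beta}(r_j,|a^j|)$ and $\zeta\sim\mathrm{Dir}(x^j)$ are independent. As $\mathbb EV\le1/N$, the bound on $W$ follows.

**Exponential models.** Let $\bar x$ be the sample mean and $V(\theta)=\psi(\theta)-\theta^\top\bar x$, so that $\kappa I\preceq\nabla^2V\preceq CI$ on $\Theta$. Up to a factor bounded above and below, $\Pi$ has density proportional to $e^{-NV}$. Let $\hat\theta$ minimize $V$ on $\Theta$, and let $u$ be $\hat\theta$ viewed in its smallest face.

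Along any ray from $\hat\theta$ into $\Theta$, the derivative of $V$ at distance $r$ is at least $\kappa r$. The radial density under $e^{-NV}$ is thus a nonincreasing multiple of $r^{p-1}e^{-\kappa Nr^2/2}$. This gives the fourth moment.

Choose $C_1$ so that $S=\{\theta\in\Theta:|\theta-\hat\theta|\le C_1/\sqrt N\}$ has $\Pi(S)\ge1/2$. Let $e_i$ be a coordinate direction of the face. Then $\partial_iV(\hat\theta)=0$, so $|\partial_iV(\theta)|\le C|\theta-\hat\theta|$. For large $N$, one of $t=\pm1/\sqrt N$ satisfies $S+te_i\subset\Theta$, and this shift multiplies the density on $S$ by at least $\kappa$. Writing $y$ for the centered variable $v^\top\theta$, we obtain
$$(1+1/\kappa)\operatorname{Var}(v^\top\theta)\ge\int_S\big[y^2+(y+tv_i)^2\big]d\Pi\ge\frac{v_i^2}{4N}.$$
Summing over $i$ proves (1). Finally, $(\Pi^x-\Pi)(\varphi)=\operatorname{Cov}_\Pi(\varphi,k_\cdot(x))/f_\Pi(x)$, which is at most $C\Lambda(x)^2\operatorname{Lip}(\varphi)/N$ in absolute value. ∎

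A *pattern* of length $L$ is a product $B=B_1\times\dots\times B_L$ of open balls with rational centers and radii, such that $P(B_i)>0$. There are countably many patterns. We write $\Pi\sim B$ when $\Pi$ is the posterior of a sample in $B$.

**Lemma B.4 (Existence of Patterns).** *Let $Q\ll P$ be a probability measure with finite mean, and let $\theta_Q$ maximize $\mathbb E_Q[\log k_\theta(X)]$ over $\Theta$. For every continuous $\varphi$ and $\varepsilon>0$, there are arbitrarily long patterns $B$ such that $|\Pi(\varphi)-\varphi(\theta_Q)|\le\varepsilon$ for all $\Pi\sim B$.*

*Proof.* Draw an i.i.d. sample from $Q$. By the law of large numbers, the point $\theta(u)$ constructed in Lemma B.3 tends to $\theta_Q$, so $\Pi(\varphi)\to\varphi(\theta_Q)$. Fix a long enough realization with points in $\operatorname{supp}P$. Since $\Pi(\varphi)$ is continuous in the sample, small balls around these points form the required pattern. ∎

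### B.2 Evolution of the Mixture

The separation of the objective into a drift and a convergent martingale follows the usual analysis of stochastic approximation, as in [15]. Here the drift of $G_n$ can be computed exactly. Define the positive semidefinite form
$$\mathcal E_n(\varphi,\varphi')=\operatorname{Cov}_{G_n}(\varphi,\varphi')+\sum_{c\ge1}m_cN_c\operatorname{Cov}_{\Pi_c}(\varphi,\varphi'),$$
and put $I_n=\mathcal E_n(D_n,D_n)$ and $w_n=1/(n+1+\alpha)$. By Lemma B.3, $\mathcal E_n(\varphi,\varphi)\le C\|\varphi\|^2$. Hence $|\mathcal E_n(\varphi,D_n)|\le C\|\varphi\|\sqrt{I_n}$, and $I_n\le C$ at regular times.

**Lemma B.5 (Exact Drift).** *Given $\mathcal F_n$, index $c$ is selected with probability $q_c=m_c\Pi_c(D_n)$, and*
$$\mathbb E\big[\mathbf 1_{Z_{n+1}=c}\,(\Pi_c^{X_{n+1}}-\Pi_c)(\varphi)\mid\mathcal F_n\big]=m_c\operatorname{Cov}_{\Pi_c}(\varphi,D_n),\tag{2}$$
$$\mathbb E[(G_{n+1}-G_n)(\varphi)\mid\mathcal F_n]=w_n\,\mathcal E_n(\varphi,D_n),\tag{3}$$
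$$W(G_{n+1},G_n)\le C\Lambda(X_{n+1})^2/n.\tag{4}$$

*Proof.* The pair $(X_{n+1},Z_{n+1})$ has conditional law $m_cf_{\Pi_c}(x)f_n(x)^{-1}P(dx)$. Therefore $\mathbb E[\mathbf 1_{Z_{n+1}=c}\Pi_c^{X_{n+1}}(\varphi)\mid\mathcal F_n]=m_c\Pi_c(\varphi D_n)$, which gives $q_c$ and (2). On the outcome $(x,c)$,
$$G_{n+1}-G_n=w_n\big[\Pi_c^x-G_n+N_c(\Pi_c^x-\Pi_c)\big].$$
Taking expectations and using $G_n(D_n)=1$ gives (3). Lemma B.3 gives (4). ∎

For a probability measure $\nu$ on $U$, we define $\ell(\nu)$, $D_\nu$ and admissibility through its image on $\Theta$. Let
$$J(\nu)=\int\big[(D_\nu(\theta(u))-1)^2+|\nabla_UD_\nu(u)|^2\big]\nu(du),\qquad\nu_n=\sum_{c\ge1}\frac{N_c}{n}\delta_{u_c},$$
where $u_c$ is the point associated with $\Pi_c$ by Lemma B.3.

**Lemma B.6 (Ascent and Slow Variation).** *Almost surely:*

1. *$\sum_nw_nI_n<\infty$, and $\ell_n$ has a limit satisfying $\ell_\infty-\ell_n=\sum_{t\ge n}w_tI_t+O(n^{-1/3})$.*
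2. *$\sup_\Theta|D_t-D_n|\le C\sum_{s=n}^{t-1}w_s\sqrt{I_s}+o(1)$ as $n\to\infty$, uniformly in $t\ge n$. In particular, $\max_{n\le t\le2n}\sup_\Theta|D_t-D_n|\to0$.*
3. *$K_n=O(\log n)$, the image of $\nu_n$ is at distance $O(n^{-1/3})$ from $G_n$, and $J(\nu_n)\le CI_n+O(n^{-1/3})$.*

*Proof.* **First part.** At regular times, Lemmas B.2 and B.5 give $\ell_{n+1}-\ell_n=w_nI_n+\xi_n+O(n^{-2})$, where $\xi_n$ is a martingale difference with $\mathbb E\xi_n^2\le C/n^2$. Set $\xi_n=0$ at other times. The series $\sum n^{1/3}\xi_n$ converges, so Abel summation gives $\sum_{t\ge n}\xi_t=O(n^{-1/3})$. The claim follows since $\ell_n\le\ell^\star<\infty$.

**Second part.** By the same lemmas, at regular times and uniformly in $\theta$,
$$\big|\mathbb E[D_{n+1}(\theta)-D_n(\theta)\mid\mathcal F_n]\big|\le C\big(w_n\sqrt{I_n}+n^{-2}\big).\tag{5}$$
The conditional variance is at most $C/n^2$, so the martingale part converges for each $\theta$ in a countable dense set. The functions $D_n$ are eventually $C$-Lipschitz, and finite nets yield the uniform bound. For $t\le2n$, apply the Cauchy–Schwarz inequality and the first part.

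**Third part.** At regular times $q_0\le C/n$, so Lévy's lemma gives $K_n=O(\log n)$. The distance in question is at most $Cn^{-1}\sum_c\sqrt{N_c}\le C\sqrt{K_n/n}$. Thus $\nu_n$ is eventually admissible, and replacing $D_{\nu_n}$ by $D_n$ changes $J(\nu_n)$ by $O(n^{-1/3})$. The first term of $J$ then becomes $\operatorname{Var}_{G_n}(D_n)+O(n^{-1/3})$. By (1), the second is at most $C\sum_cm_cN_c\operatorname{Var}_{\Pi_c}(D_n)+CK_n/n$. ∎

### B.3 Evolution of a Single Cluster

For a cluster $c$ of size $L$ at a stopping time $\tau$, each later selection raises the size by one. Hence
$$\mathbb E\Big[\sum_{t\ge\tau}\frac{q_{c,t}}{N_{c,t}^2}\,\Big|\,\mathcal F_\tau\Big]=\mathbb E\Big[\sum_{t\ge\tau}\frac{\mathbf 1_{Z_{t+1}=c}}{N_{c,t}^2}\,\Big|\,\mathcal F_\tau\Big]\le\sum_{k\ge L}\frac1{k^2}\le\frac2L.\tag{6}$$

**Lemma B.7 (Growth of a Cluster).** *Almost surely, every cluster $c$, with birth time $\tau$, satisfies*
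$$\log N_{c,t}=\sum_{s=\tau}^{t-1}\frac{\Pi_{c,s}(D_s)}{s+\alpha}+O(1).$$

*Proof.* The sum $\sum_{s=\tau}^{t-1}\mathbf 1_{Z_{s+1}=c}/N_{c,s}$ is a harmonic sum equal to $\log N_{c,t}+O(1)$. Its compensator is the displayed sum, and their difference is an $L^2$-bounded martingale by (6). ∎

In the next two lemmas, $\varphi_n$ is either $D_n$ or a fixed coordinate function $\varphi$. For a cluster $c$, put $Y_n=\Pi_{c,n}(\varphi_n)$. At regular times, write $Y_{n+1}-Y_n=d_n+\xi_{c,n}$, where $d_n$ is the conditional mean given $\mathcal F_n$. Set $\xi_{c,n}=0$ at other times.

**Lemma B.8 (Motion of a Cluster).** *At regular times, $\mathbb E[\xi_{c,n}^2\mid\mathcal F_n]\le C(q_c/N_c^2+n^{-2})$, so $\sum_n\xi_{c,n}$ converges almost surely. If $\varphi_n=\varphi$, then $d_n=m_c\operatorname{Cov}_{\Pi_c}(\varphi,D_n)$. If $\varphi_n=D_n$, then*
$$d_n\ge\frac{N_c\operatorname{Var}_{\Pi_c}(D_n)-C\sqrt{I_n}}{n+\alpha}-\frac C{n^2}.\tag{7}$$

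*Proof.* With $\Delta$ denoting one-step increments,
$$\Delta Y=(\Delta\Pi_c)(\varphi_n)+\Pi_c(\Delta\varphi)+(\Delta\Pi_c)(\Delta\varphi).$$
Write $\Lambda=\Lambda(X_{n+1})$ and $\chi=\mathbf 1_{Z_{n+1}=c}$. The three terms are bounded in absolute value by $C\chi\Lambda^2/N_c$, $C\Lambda^2/n$ and $C\chi\Lambda^4/(nN_c)$.

For each $k$ we have $\mathbb E[\chi\Lambda^k\mid\mathcal F_n]\le C_kq_c$. This is trivial when $\Lambda$ is constant. In an exponential model it follows from $\Lambda^{-2}\le f_{\Pi_c}/f_n\le\Lambda^2$. The variance bound follows, and (6) gives convergence.

The conditional mean of the first term is given by (2), and the other terms vanish when $\varphi_n=\varphi$. When $\varphi_n=D_n$, the second is controlled by (5), and the third has conditional mean $O(n^{-2})$ because $q_c\le CN_c/n$. ∎

We say that a cluster *matches* a pattern $B$ of length $L$ if it has exactly $L$ points and these lie in $B$, in their order of arrival.

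**Lemma B.9 (Births with Small Fluctuations).** *For each $\delta>0$ there is $L_0(\delta)$ with the following property. Let $B$ be a pattern of length $L\ge L_0(\delta)$, and let $E_n\in\mathcal F_n$ be events. Almost surely on $\{E_n\text{ infinitely often}\}$, there are arbitrarily large $n$ such that $E_n$ holds, some cluster $c$ matches $B$ at a time $\tau\in(n,2n]$, and*
$$\sup_{t\ge\tau}\Big|\sum_{s=\tau}^t\xi_{c,s}\Big|\le\delta.\tag{8}$$

*Proof.* **Probability of one success.** Let $n$ be regular and larger than a constant depending on $B$. Consider a time in $[n,2n]$ and an index $c\ge0$ with $N_c<L$. Its weight is of order $1/n$, and $f_{\Pi_c}\ge\kappa_B/\Lambda$. In a multinomial model this holds because only finitely many such posteriors exist. Thus $c$ is selected with probability at most $C_B/n$, and it is selected with an observation in $B_i$ with probability at least $\kappa'_B/n$.

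From any time in this window with $\lfloor n/L\rfloor$ steps remaining, the next selection of $c$ therefore occurs within those steps, and with an observation in $B_i$, with conditional probability at least
$$\lfloor n/L\rfloor\,\frac{\kappa'_B}{n}\Big(1-\frac{C_B}n\Big)^{n/L}\ge p_B>0.$$
Apply this once to $c=0$, and then $L-1$ times to the cluster just created. With conditional probability at least $p_B^L$, a cluster matches $B$ at a stopping time $\tau\in(n,2n]$.

Given $\mathcal F_\tau$, Doob's inequality, Lemma B.8 and (6) bound the probability that (8) fails by $C(1/L+1/n)/\delta^2$. This is at most $1/2$ when $n\ge L\ge L_0(\delta)$, for a suitable $L_0(\delta)$.

**Repeated trials.** Fix a large $n_0$. Start a trial at the first regular $n\ge n_0$ at which $E_n$ holds. The trial fails at time $2n$ if no match has occurred. Otherwise we follow the first matching cluster, and the trial fails when its partial sum in (8) first leaves $[-\delta,\delta]$. After a failure, start again at the next eligible time.

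Failures occur at stopping times, and each trial has conditional probability at least $p_B^L/2$ of never failing. Almost surely only finitely many trials fail. On $\{E_n\text{ infinitely often}\}$, some trial therefore succeeds. Since $n_0$ is arbitrary, the lemma follows. ∎

## C Proofs of the Main Propositions

Let $\mathcal L$ be the set of limit points of $(G_n)$. Almost surely it is nonempty and compact, its elements are admissible, and $\ell=\ell_\infty$ on $\mathcal L$.

### C.1 Proof of Proposition 3.1

Fix a path on which the almost sure conclusions of Appendix B hold. This includes Lemma B.9 with $\varphi_n=D_n$, for all rational $\delta>0$, all patterns $B$ of length at least $L_0(\delta)$, and all sequences of events
$$E_n=\Big\{\inf_{\Pi\sim B}\Pi(D_n)>b'\Big\},\qquad b'\text{ rational}.$$
These are countably many choices. Suppose that some $b\in(1,e^{\ell^\star-\ell_\infty})$ is not a critical value of any $D_G$ with $G\in\mathcal L$.

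**A band with almost nonnegative drift.** There is $\eta>0$ such that, for all large $n$ and all $u\in U$,
$$|D_n(\theta(u))-b|\le2\eta\quad\Longrightarrow\quad|\nabla_UD_n(u)|\ge\eta.$$
Otherwise, compactness and Lemma B.2 would make $b$ a critical value for some $G\in\mathcal L$. Decrease $\eta$ so that it is rational, $b-\eta>1$, and $b+3\eta<e^{\ell^\star-\ell_\infty}$.

Let $Y_n=\Pi_{c,n}(D_n)$. By Lemma B.3, $|Y_n-D_n(\theta(u_c))|\le C/\sqrt{N_c}$. By (1), there are thus $L_1$ and $\kappa_1>0$ such that $N_c\operatorname{Var}_{\Pi_c}(D_n)\ge\kappa_1$ whenever $n$ is large, $N_c\ge L_1$ and $|Y_n-b|\le\eta$. Since $\kappa_1-C\sqrt{I_n}\ge-C^2I_n/(4\kappa_1)$, inequality (7) gives in this situation
$$d_n\ge-s_n,\qquad s_n=\frac{C^2I_n}{4\kappa_1n}+\frac C{n^2},\qquad\sum_ns_n<\infty.$$
Regardless of the band, (7) gives $d_n\ge-C/n$.

**A cluster above the band.** Choose $G\in\mathcal L$ and a maximizer $\theta_0$ of $D_G$. By Lemma B.2, $D_G(\theta_0)>b+3\eta$. Let $Q(dx)\propto k_{\theta_0}(x)f_G(x)^{-1}P(dx)$. Jensen's inequality gives
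$$\log\frac{D_G(\theta_Q)}{D_G(\theta_0)}\ge\mathbb E_Q\Big[\log\frac{k_{\theta_Q}(X)}{k_{\theta_0}(X)}\Big]\ge0.$$
Lemma B.4 now provides a pattern $B$ of length at least $\max(L_1,L_0(\eta/2))$ with $\inf_{\Pi\sim B}\Pi(D_G)>b+3\eta$.

Take a rational $b'\in(b+2\eta,b+3\eta)$. Since $G$ is a limit point, $E_n$ holds infinitely often. Lemma B.9 and the second part of Lemma B.6 yield arbitrarily large times $\tau$ and clusters $c$ such that $N_{c,\tau}\ge L_1$, $Y_\tau>b+\eta$, and (8) holds with $\delta=\eta/2$.

**The cluster cannot cross the band.** Suppose that $t_2>\tau$ is the first time with $Y_{t_2}<b-\eta$. Let $t_1$ be the last time in $[\tau,t_2)$ with $Y_{t_1}>b+\eta$. Strictly between these times, $Y$ lies in the band. Therefore
$$-2\eta>Y_{t_2}-Y_{t_1}\ge-2\delta-\frac C\tau-\sum_{t\ge\tau}s_t.$$
As $2\delta=\eta$, this is false for large $\tau$. Hence $Y_t\ge b-\eta>1$ for all $t\ge\tau$. Lemma B.7 then gives $\log N_{c,t}\ge(b-\eta)\log t-O(1)$, contradicting $N_{c,t}\le t$.

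**The case of a single gradient function.** If all $G\in\mathcal L$ have the same $D_G$, Sard's theorem on each face shows that the critical values have Lebesgue measure zero. The interval $(1,e^{\ell^\star-\ell_\infty})$ must then be empty. ∎

### C.2 Proof of Proposition 3.2

We transfer Lemma A.1 to measures, as in [22], and then use a finite-length argument of the kind developed for stochastic gradients in [18].

**A gradient inequality for measures.** Under **(B)**, the values $\ell(\nu)$ and $J(\nu)$, and the admissibility of $\nu$, depend only on the integrals of the finitely many continuous functions
$$k_{\theta(u)}(x),\qquad k_{\theta(u)}(x)\,k_{\theta(u)}(x'),\qquad\langle\nabla_Uk_\cdot(x),\nabla_Uk_\cdot(x')\rangle(u),$$
for $x,x'\in\operatorname{supp}P$. By Carathéodory's theorem, any $\nu$ can be replaced, without changing these integrals, by $\sum_{i=1}^da_i^2\delta_{u_i}$, where $d$ is fixed and $a$ is a unit vector.

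The function $F(a,u_1,\dots,u_d)=\ell(\sum_ia_i^2\delta_{u_i})$ is analytic near the compact set of admissible parameters. Its Riemannian gradient has components $2a_i(D_\nu(\theta(u_i))-1)$ and $a_i^2\nabla_UD_\nu(u_i)$, so $|\nabla F|^2\le4J(\nu)$. Apply Lemma A.1 on each of the finitely many components of the parameter space. For every $\lambda$, we obtain $\rho\in[1,2)$ and $C_\lambda$ such that
$$|\ell(\nu)-\lambda|^\rho\le C_\lambda J(\nu)\tag{9}$$
for all admissible $\nu$ with $\ell(\nu)$ close enough to $\lambda$.

**Finite length.** Fix a path and take $\lambda=\ell_\infty$. Put $\tilde I_n=I_n+n^{-1/3}$ and $T_n=\sum_{t\ge n}w_t\tilde I_t$. Lemma B.6 gives $T_n\le|\ell(\nu_n)-\ell_\infty|+O(n^{-1/3})$ and $J(\nu_n)=O(\tilde I_n)$. By (9) and $\rho\ge1$, there is a path-dependent $C'$ such that $T_n^\rho\le C'\tilde I_n$ for large $n$. By concavity,
$$T_n^{1-\rho/2}-T_{n+1}^{1-\rho/2}\ge\Big(1-\frac\rho2\Big)\frac{w_n\tilde I_n}{T_n^{\rho/2}}\ge\frac{1-\rho/2}{\sqrt{C'}}\,w_n\sqrt{I_n}.$$
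Hence $\sum_nw_n\sqrt{I_n}<\infty$. By the second part of Lemma B.6, $D_n$ converges uniformly. All limit points thus have the same gradient function, and Proposition 3.1 applies. ∎

### C.3 Proof of Proposition 3.3

Write $\Theta=[a_0,a_1]$. Fix a path on which Lemma B.6, Proposition 3.1 and the strong law for $\Lambda(X_n)^2$ hold, and suppose that $\ell_\infty<\ell^\star$.

**Limit points are stationary.** We adapt the argument on slowly varying sequences used in [15]. Let
$$S(G)=\int\big[(D_G(\theta)-1)^2+(\theta-a_0)(a_1-\theta)D_G'(\theta)^2\big]G(d\theta).$$
This function is Lipschitz for $W$ by Lemma B.2, and its value at the image of $\nu_n$ is at most $CJ(\nu_n)$. Lemma B.6 gives $\sum_nS(G_n)/n<\infty$. By (4) and the strong law,
$$\limsup_n\max_{n\le t\le(1+\delta)n}W(G_t,G_n)\le C\delta\qquad\text{for all }\delta>0.$$
If $S(G_n)\ge2\varepsilon$ infinitely often, then for small $\delta$ we would have $S(G_t)\ge\varepsilon$ on infinitely many disjoint windows $[n,(1+\delta)n]$, contradicting summability. Thus $S=0$ on $\mathcal L$. For $G\in\mathcal L$, this means that $D_G=1$ on the support of $G$, and $D_G'=0$ at the points of that support interior to $\Theta$.

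**Counting zeros.** This step extends [2, Proposition 3.1] to general kernels, arbitrary $G^\star$ and boundary atoms. Let $G\in\mathcal L$. The function $D_G-1$ is analytic on $\mathbb R$, and it is not identically zero by Lemma B.2. Hence $G$ has finite support.

Let $R$ be the polynomial with a factor $(\theta-\theta_i)^2$ for each interior atom $\theta_i$ of $G$, a factor $\theta-a_0$ if $a_0$ is an atom, and a factor $a_1-\theta$ if $a_1$ is an atom. Let $s$ be its degree. By the first step, every root of $R$ is a zero of $D_G-1$ with at least the same multiplicity.

The function $g=f^\star-f_G$ is the Laplace transform of the nonzero measure $\sigma=e^{-\psi}(G^\star-G)$, and $R\sigma=Re^{-\psi}G^\star\ge0$. If $R\sigma\ne0$, Lemma A.2 shows that $g$ has at most $s$ real zeros, counted with multiplicity. If $R\sigma=0$, then $\sigma$ is carried by at most $s$ points, and the same bound follows from a polynomial whose roots are all the atoms of $\sigma$ but one.

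Let $\tilde R$ be the monic polynomial whose roots are the real zeros of $g$, with their multiplicities. The function $\tilde Rg$ has constant sign and finitely many zeros. As $\mu$ has infinite support, the measure $\tilde R\,(g/f_G)\mu$ is nonzero and of constant sign. The Laplace transform of $(g/f_G)\mu$ is $e^\psi(D_G-1)$, so Lemma A.2 shows that $D_G-1$ has at most $s$ zeros.

The zeros of $D_G-1$ are therefore exactly the atoms of $G$. Their multiplicity is exactly two in the interior and exactly one at the endpoints.

**Critical values cannot decrease to one.** By Proposition 3.1, there are measures $G^j\in\mathcal L$ and critical points $\theta_j$ with $1<D_{G^j}(\theta_j)\to1$. Pass to a subsequence with $G^j\to G\in\mathcal L$ and $\theta_j\to\theta$. By Lemma B.2, $\|D_{G^j}-D_G\|\to0$. Thus $D_G(\theta)=1$, and $\theta$ is an atom of $G$.

Weak convergence provides atoms $\theta'_j$ of $G^j$ tending to $\theta$. They differ from $\theta_j$ because $D_{G^j}(\theta'_j)=1$.

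- If $\theta$ is interior, then $D'_{G^j}$ vanishes at both points for large $j$. Rolle's theorem gives $D_G''(\theta)=0$ in the limit.
- If $\theta$ is an endpoint, then at least one of the two points is interior for large $j$, and $D'_{G^j}$ vanishes there. This gives $D'_G(\theta)=0$.

Both cases contradict the multiplicities found above. ∎

### C.4 Proof of Proposition 3.4

We have $D_n(\theta)-1=\int k_\theta(f^\star-f_n)f_n^{-1}d\mu$, and all powers of $\Lambda$ are $\mu$-integrable. The Cauchy–Schwarz inequality gives
$$\|D_n-1\|\le\int\Lambda^2|f^\star-f_n|\,d\mu\le Ch_n.\tag{10}$$
By Proposition 3.3 and **(D)**, $G_n\to G^\star$ almost surely.

Choose an interval $[\theta_0-3\delta,\theta_0+3\delta]\subset\Theta$ containing no atom of $G^\star$. Apply Lemma B.4 with $Q=k_{\theta_0}\mu$ and $\varphi(\theta)=\theta$, and then Lemma B.9 with $E_n$ the sure event. Almost surely, there are arbitrarily large $\tau$ and clusters $c$ whose posterior mean $Y_t$ satisfies $|Y_\tau-\theta_0|\le\delta$ and (8).

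Suppose that $\sum_nh_n/n<\infty$ on such a path. Lemmas B.3 and B.8 and (10) give $|d_t|\le Ch_t/t$. For large $\tau$, the sequence $Y_t$ therefore converges to some $y$ with $|y-\theta_0|\le3\delta$.

Lemma B.7 and (10) also give $\log N_{c,t}=\log t+O(1)$. The weight $m_{c,t}$ is thus bounded away from zero, and $\Pi_{c,t}\to\delta_y$ by Lemma B.3. Since $G_t\ge m_{c,t}\Pi_{c,t}$, the limit $G^\star$ has an atom at $y$, a contradiction. The last claim follows from $\sum_{n\ge2}n^{-1}(\log n)^{-1-\varepsilon}<\infty$. ∎

### C.5 Proof of Proposition 4.1

Let $\mathbb P$ be the law of particle learning, and let $\mathbb Q$ be the law of the same scheme with parents chosen uniformly.

**The particles stay close.** Under either law, all particles choose the same parent with conditional probability at least $M^{1-M}$ at each step. By the Borel–Cantelli lemma, almost surely for all large $n$, the particles have a common ancestor within the last $n^{0.1}$ steps. Since $\Lambda$ has all moments, also $\Lambda(X_n)\le n^{0.01}$ eventually. Applying (4) along the ancestral lines gives
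$$\max_{i,j}W(G_n^i,G_n^j)=O(n^{-0.88}).\tag{11}$$
Regularity depends only on the data, so Lemma B.1 applies to all particles. It follows that $f_n^i(X_{n+1})/f_n^j(X_{n+1})=1+O(n^{-3/4})$.

**Absolute continuity.** Let $\mathcal G_n$ be generated by the history of the particle system up to time $n$ and by $X_{n+1}$. The one-step likelihood ratio of $\mathbb P$ to $\mathbb Q$ involves only the choice of parents. Almost surely it equals $1+O(n^{-3/4})$, uniformly over this choice. The series in Theorem A.1 converges, so $\mathbb P\ll\mathbb Q$.

**Reduction to one particle.** Under $\mathbb Q$, all particles share a parent infinitely often, so there is exactly one infinite line of descent. This line is determined by the parent indices, which are independent of the data and of the random numbers used for allocation. The states along it therefore have the law of Algorithm 1.

Propositions 3.1–3.4 hold for this line $\mathbb Q$-almost surely, and hence $\mathbb P$-almost surely. By (11), any convex combination of the particles is at distance $O(n^{-0.88})$ from the line. It thus has the same limit points and the same limiting value of $\ell$. Finally, in an exponential model,
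$$\int\big(\sqrt{f_G}-\sqrt{f_{G'}}\big)^2d\mu\le W(G,G')^2\int\Lambda^3d\mu,$$
so the divergence of $\sum_nh_n/n$ transfers as well. ∎
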